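# Computing on Encrypted Data at a Public Helper: Optimal Output Rates with Unrestricted Key and Ciphertext Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

An encoder observes $X^n$ and reaches a decoder through an untrusted helper that holds its own data $Z^n$. The decoder has side information $Y^n$, and its goal may depend on all three sequences. We assume finite memoryless sources with $Y-X-Z$, and a secret key shared by the encoder and the decoder. When the key and the message to the helper are unrestricted in length, we obtain two single-letter characterizations:

1. for every distortion measure, the smallest output rate of a helper that learns nothing, in the cascade network;
2. for lossless computation of every function $f(X,Z)$, the whole rate-leakage region of the triangular network.

In the optimal scheme the helper neither forwards nor decodes. It compresses its data with a codebook that is independent of the source and yet, through the key, determines the decoder's output. We also show that long keys and ciphertexts can be unavoidable. If $Z$ is uniform and independent of $X$, $Y$ is constant, and each $f(x,\cdot)$ is a permutation, then at zero leakage and the optimal cascade output rate both must have rate at least $\log|G|$, where $G$ is a permutation group determined by $f$. This bound is tight, and it can equal $\log(|\mathcal Z|!)$ for a ternary source.

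## I. INTRODUCTION

An intermediate node is most useful when it can merge the message it receives with data of its own. It is safest when that message is encrypted. These two aims appear to conflict, because merging seems to require reading.

Kittichokechai, Chia, Oechtering, Skoglund and Weissman [1] posed this tradeoff between cooperation and secrecy as a source coding problem with a *public helper*, which follows the protocol but tries to learn the source. In the triangular and cascade settings that they solve, the helper either forwards its message or decodes and re-encodes it. A key extracted from common side information protects a forwarded message, and in their Gaussian setting (B) the key is unlimited. In that setting, however, the helper has nothing to contribute. In their setting (D) it does contribute, but it reads the description that it receives. They identify the choice of the helper's strategy as a main obstacle to a general solution.

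This leaves a basic question. When the helper's data matter, how efficiently can it merge them with a source that it is not allowed to see? In cryptographic terms, this asks for the optimal output rate of one-time homomorphic encryption with information-theoretic security.

### A. Overview of Problem Setting and Contribution

We use the triangular network and the leakage measure of [1]. The encoder sends $W_1$ to the helper, the helper sends $W_2$ to the decoder at rate $R_2$, and a private link of rate $R_3$ joins the encoder to the decoder. The cascade network is the case $R_3=0$. We make two changes to the model.

- The distortion may depend on $(X,Y,Z)$, rather than on $X$ alone.
- The encoder and the decoder share an independent key. Except in Section IV, neither the key nor $W_1$ is limited in length.

All alphabets are finite, and we assume the Markov chain $Y-X-Z$. Here $X$ stands for everything the encoder observes, and all of it is protected. The chain is automatic if the encoder knows $Y$, if $Z$ is constant, or if the encoder knows $Z$. These are the side information patterns (B), (C) and (D) of [1]. Our results are as follows (see also Table I).

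*1) Cascade network with a blind helper.* Call the helper *blind* if the leakage rate has its smallest possible value, $I(X;Z)$. For every distortion measure, the least rate of a blind helper is
$$\min\ \big[I(X;T|Y)+I(Z;V|X)\big],\qquad T=V(X,\cdot).$$
The minimum is over random reconstruction rules $V:\mathcal X\times\mathcal Y\to\hat{\mathcal X}$ that are generated from $Z$ alone and meet the distortion constraint (Theorem 2). The codes have perfect secrecy, and the converse holds under weak secrecy.

*2) Triangular network at every leakage level.* For lossless computation of any $F=f(X,Z)$, we determine all achievable triples $(R_2,R_3,\triangle)$, where $\triangle$ is the leakage rate (Theorem 3). For example, if $P_{X,Z}$ has full support and $f$ distinguishes all values of $Z$, a blind helper in the cascade network needs exactly $I(X;F|Y)+H(Z|X)$ bits per symbol.

*3) The key and the first link.* Let $Y$ be constant, let $Z$ be uniform and independent of $X$, and let each $f(x,\cdot)$ be a permutation. For a blind helper at the optimal cascade rate, we find the exact key rate and first-link rate (Theorem 4). They can be exponential in the length of an input symbol, even with block coding.

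| | Cascade, blind helper | Cascade, any leakage | Triangular, any leakage |
|---|---|---|---|
| any function $f(X,Z)$, lossless | ✓ | ✓ | ✓ |
| any distortion measure | ✓ | ? | ? |

TABLE I. Solved (✓) and open (?) cases, under $Y-X-Z$ with unrestricted key and first link. Theorem 1 and Lemma 1 give bounds for the open cases.

If the distortion ignores $Z$, a Wyner–Ziv code with a one-time pad is already optimal in our model. Our subject is therefore a helper whose data matter. We do not address the entries left open in Table I of [1].

### B. Related Work

Cuff, Su and El Gamal [2] studied the cascade network with a distortion depending on both sources, without secrecy. They solved lossless function computation and gave bounds for general distortion. Their inner bound combines forwarding with decoding and recompression. Degraded cascade and triangular networks were solved in [3]. Keys in secure source coding with side information appear in [4], [5]. Johnson et al. [6] showed that a node without the key can compress encrypted data; that node has no data of its own to merge.

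In cryptography, a masked truth table allows any function to be evaluated securely [7], [8]. Adapted to our network, this idea gives $R_2=H(Z)+\log|\mathcal F|$. Data, Prabhakaran and Prabhakaran [9] proved lower bounds for three-party secure computation and showed them tight for particular functions. Their bounds add an information term to a conditional entropy, as our lossless formula does. Their model is interactive and requires privacy against all three parties.

Limits on information-theoretic homomorphic encryption go back to single-server private information retrieval [10]; see [11] for the quantum case. The rate-leakage tradeoff of single-server retrieval was found by Lin et al. [12], and a lossy version is studied in [13]. There the function is a table lookup and the decoder knows $X$. To our knowledge, the optimal output rate was not previously known for a general function or a general distortion measure when the decoder does not know $X$.

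We borrow several tools. The term $I(Z;V|U,X)$ below is the second-message rate in two-way source coding [14], [15], and our choice of $U$ in the converse follows Kaspi [14]. Defining an encoder by reversing an idealized experiment is familiar from [16], [17]. The helper uses rejection sampling as in [18]. Section IV uses masking by a random group element [19] and conditionally independent copies as in [20]. The new step in achievability is to plant the desired outputs in the decoder's codebook without changing its distribution.

### C. Organization

Section II defines the problem. Section III gives an inner bound and shows that it is tight in the solved cases of Table I. Section IV treats the key and the first link. Converse proofs are in the appendices.

*Notation:* We write $X^{n\setminus i}=(X^{i-1},X_{i+1}^n)$. Logarithms are binary, and $h$ is the binary entropy function. We use the typical sets $\mathcal T_\epsilon^{(n)}$ and the standard lemmas of [21, Ch. 2]. In particular, a typical sequence contains no letter of probability zero. The symbol $\delta_\epsilon$ denotes a quantity that depends only on $\epsilon$ and the single-letter pmf, and tends to zero with $\epsilon$.

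## II. PROBLEM SETTING

Let $(X^n,Y^n,Z^n)$ be i.i.d. according to $P_XP_{Y|X}P_{Z|X}$ on finite alphabets. Let $\hat{\mathcal X}$ be finite, and let $d:\mathcal X\times\mathcal Y\times\mathcal Z\times\hat{\mathcal X}\to[0,\infty)$.

*Definition 1:* A code of length $n$ consists of

- a key $K$, with any pmf on a finite set, independent of $(X^n,Y^n,Z^n)$;
- a stochastic encoder $p(w_1,w_3|x^n,k)$;
- a stochastic helper $p(w_2|w_1,z^n)$;
- a decoder $\hat X^n=g^{(n)}(W_2,W_3,K,Y^n)$.

Each $W_j$ takes values in a finite set $\mathcal W_j$.

*Definition 2:* The tuple $(R_2,R_3,D,\triangle)$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies
$$\tfrac1n\log|\mathcal W_j|\le R_j+\delta,\quad j=2,3,$$
$$\tfrac1n\sum_{i=1}^nE[d(X_i,Y_i,Z_i,\hat X_i)]\le D+\delta,$$
$$\tfrac1nI(X^n;W_1,Z^n)\le\triangle+\delta .$$

Let $R_{\rm blind}(D)$ be the least $R_2$ for which $(R_2,0,D,I(X;Z))$ is achievable. *Lossless computation* of $f:\mathcal X\times\mathcal Z\to\mathcal F$ is the case $\hat{\mathcal X}=\mathcal F$, $d=\mathbf 1\{\hat x\ne f(x,z)\}$ and $D=0$.

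*Remark 1:* For each fixed $\delta$, finite rates suffice for $K$ and $W_1$. Indeed, one may fix a good code and repeat it on successive blocks with independent keys. These rates may grow as $\delta\to0$.

## III. SECURE TRIANGULAR/CASCADE SOURCE CODING WITH AN UNRESTRICTED KEY

### A. Inner Bound

Let $\mathcal V$ be the finite set of all maps $v:\mathcal X\times\mathcal Y\to\hat{\mathcal X}$. For a random $V\in\mathcal V$, write $T=V(X,\cdot)$. Thus $T$ is a random map from $\mathcal Y$ to $\hat{\mathcal X}$.

*Theorem 1 (inner bound):* Assume $Y-X-Z$. Fix a pmf $P_{X,Y,Z}P_{Q|X}P_{U|X}P_{V|U,Z}$ with $Q,U$ finite-valued and $V\in\mathcal V$. A tuple is achievable if
$$
\begin{aligned}
R_2&\ge I(X,U;T|Q,Y)+I(Z;V|U,X),\\
R_3&\ge I(X;Q|Y),\\
D&\ge E[d(X,Y,Z,V(X,Y))],\\
\triangle&\ge I(X;U,Z).
\end{aligned}
$$
If $U$ is constant, $W_1$ can be made exactly independent of $(X^n,Y^n,Z^n)$.

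*Remark 2:* The message $W_1$ contains a table of codewords $v^n$, and the key contains a codebook with one word $t^n$ for each row of the table. The helper finds an entry that matches $z^n$ and describes its row. We want the decoder's word for that row to be $v^n$ evaluated at $x^n$.

This cannot hold for all entries without revealing $x^n$. It need only hold for the entries that are typical with $x^n$, since the helper will almost never choose another. Those entries are sparse enough to be planted without affecting the distribution of either the table or the key.

*Proof of Theorem 1:* Discard letters of $U$ and $Q$ that have probability zero. Put
$$a=I(X;V|U),\qquad b=I(X,U;T|Q),\qquad c=I(Z;V|U).$$
The chains $V-(U,Z)-X$ and $(Q,Y)-(X,U)-T$ give
$$c-a=I(Z;V|U,X),\qquad b-I(T;Y|Q)=I(X,U;T|Q,Y),\tag{1}$$
and also $b=H(T|Q)-H(T|X,U)$. Fix $\gamma>0$, take $\epsilon$ so small that $\delta_\epsilon<\gamma$, and set
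$$M=\lceil2^{n(c-a+b+4\gamma)}\rceil,\qquad L=\lceil2^{na}\rceil,\qquad \rho=2^{-n(b+2\gamma)}.$$
Expressions such as $P(v^n|u^n)$ denote products of single-letter conditional pmfs.

*Private link and disclosed sequence.* Fix $\epsilon'<\epsilon$. Wyner–Ziv coding [21, Ch. 11] gives a map $x^n\mapsto q^n(x^n)$ and an index $W_3=w_3(X^n)$ of rate at most $I(X;Q|Y)+\gamma$. With probability tending to one, $Q^n=q^n(X^n)$ is $\epsilon'$-typical with $X^n$ and can be recovered from $(W_3,Y^n)$. The encoder also generates $U^n$ by passing $X^n$ through the memoryless channel $P_{U|X}$.

*An auxiliary experiment.* Fix any $(x^n,u^n)$, and let $q^n=q^n(x^n)$. Generate an $M\times L$ table $\Theta$ with independent entries. Each entry is blank with probability $1-\rho$, and otherwise is drawn from $P(v^n|u^n)$. The law of $\Theta$ depends only on $u^n$.

Call a nonblank entry $v^n$ *active* if $(x^n,u^n,q^n,v^n)\in\mathcal T_\epsilon^{(n)}$. Its *output* is the word $t^n$ with $t_i=v_i(x_i,\cdot)$. For an active entry and its output, typicality gives
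$$P(v^n|u^n)\le2^{-n(a-\delta_\epsilon)}P(v^n|x^n,u^n),\qquad P(t^n|x^n,u^n)\le2^{n(b+\delta_\epsilon)}P(t^n|q^n).$$
The sum of $P(v^n|x^n,u^n)$ over all $v^n$ with output $t^n$ is $P(t^n|x^n,u^n)$. Hence, for every $t^n$,
$$L\cdot\Pr(\text{a given entry is active with output }t^n)\le\beta_nP(t^n|q^n),\tag{2}$$
where $\beta_n=2\cdot2^{-2n(\gamma-\delta_\epsilon)}\to0$. Take $n$ large enough that $\beta_n<1$.

Let $\alpha(t^n)$ be the probability that a given row has an active entry and that its leftmost active entry has output $t^n$. Put $\bar\alpha=\sum_{t^n}\alpha(t^n)$. By (2) and the union bound, $\alpha(t^n)\le\beta_nP(t^n|q^n)$. Therefore
$$r(t^n)=\frac{P(t^n|q^n)-\alpha(t^n)}{1-\bar\alpha}$$
is a pmf. Define a codebook $C=(C(1),\dots,C(M))$ as follows.

- If row $m$ has an active entry, $C(m)$ is the output of the leftmost one.
- Otherwise, $C(m)$ is drawn independently from $r$.

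The rows are independent, and
$$\Pr(C(m)=t^n)=\alpha(t^n)+(1-\bar\alpha)r(t^n)=P(t^n|q^n).\tag{3}$$
So for every $(x^n,u^n)$, the words of $C$ are exactly i.i.d. according to $P(t^n|q^n)$. Write $\tilde P(\theta,\mathbf c\,|x^n,u^n)$ for the joint law of $(\Theta,C)$.

*Key and encoder.* The key is a family of independent codebooks $K=(K_{q^n})_{q^n\in\mathcal Q^n}$. The codebook $K_{q^n}$ consists of $M$ i.i.d. words drawn from $P(t^n|q^n)$. The key is independent of the sources.

The encoder draws $\Theta$ from the posterior
$$\tilde P(\theta\,|\,x^n,u^n,\ C=K_{q^n(x^n)})$$
and sends $W_1=(U^n,\Theta)$. Given $(X^n,Y^n,Z^n,U^n)$, the codebook $K_{Q^n}$ has the same law as $C$, by (3). Thus $(\Theta,K_{Q^n})$ has conditional law exactly $\tilde P$. We may therefore carry out the rest of the analysis in the auxiliary experiment, with $C=K_{Q^n}$.

*Analysis of leakage.* Given $U^n$, the table is independent of the sources. Hence
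$$I(X^n;W_1,Z^n)=I(X^n;U^n,Z^n)=nI(X;U,Z).$$
If $U$ is constant, $W_1$ is independent of the sources.

*Helper.* Let $\lambda(v^n)=P(v^n|u^n,z^n)/P(v^n|u^n)$ and $\tau=2^{n(c+\gamma)}$. The helper scans the table row by row, from left to right. It rejects blanks and entries with $\lambda>\tau$. It accepts any other entry with probability $\lambda/\tau$, and stops at the first acceptance. Denote the accepted entry by $V^n$, its output by $T^n$, and its row by $m^*$. If nothing is accepted, the helper sends a fixed message.

Let $s$ be the probability that $\lambda\le\tau$ under $P(v^n|u^n,z^n)$. By the law of large numbers, $s\to1$ in probability. Each entry is accepted with probability $\rho s/\tau$, so the probability of no acceptance is at most
$$\exp(-ML\rho s/\tau)\le\exp(-s2^{n\gamma}).$$
An accepted entry has law $P(v^n|u^n,z^n)$ conditioned on $\lambda\le\tau$. It follows that the law of $(X^n,Y^n,Z^n,U^n,V^n)$ approaches the i.i.d. law in total variation. Since $Q^n$ is a function of $X^n$, the conditional typicality lemma gives
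$$\Pr\big((X^n,Q^n,Y^n,Z^n,U^n,V^n)\in\mathcal T_\epsilon^{(n)}\big)\to1.\tag{4}$$
In particular, the accepted entry is active with probability tending to one.

Now condition on the sources, on $U^n$, and on the position of the accepted entry. Each earlier entry has its original law conditioned on rejection, an event of probability at least $1-\rho$. Summing (2) over $t^n$ shows that an earlier entry of row $m^*$ is active with probability at most $\beta_n/(1-\rho)$. Therefore
$$\Pr(C(m^*)=T^n)\to1.\tag{5}$$

*Binning and decoding.* Assign the rows uniformly and independently to $\lceil2^{nR}\rceil$ bins, where
$$R=c-a+b-I(T;Y|Q)+5\gamma .$$
The helper sends the bin of $m^*$ as $W_2$. The decoder recovers $Q^n$ and selects $C=K_{Q^n}$. It looks in the bin for a unique row $m$ such that $(Q^n,C(m),Y^n)$ is typical. It then applies the $i$th letter of $C(m)$ to $Y_i$ to obtain $\hat X_i$.

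By (4) and (5), row $m^*$ passes this test with probability tending to one. Given $Q^n$, the codebook is independent of $Y^n$. By the joint typicality lemma, the expected number of rows that pass is at most $M2^{-n(I(T;Y|Q)-\delta_\epsilon)}$. The bin assignment is independent of everything else. So another row in the same bin passes with probability at most
$$M2^{-n(I(T;Y|Q)-\delta_\epsilon)}2^{-nR}\le2\cdot2^{-n(\gamma-\delta_\epsilon)}\to0 .$$

Fix a bin assignment for which the total failure probability tends to zero. This does not affect $W_1$ or the leakage. Outside the failure event, the tuple in (4) is typical and $\hat X_i=V_i(X_i,Y_i)$ for all $i$. The expected distortion is therefore at most $(1+\epsilon)E[d(X,Y,Z,V(X,Y))]+o(1)$. Use (1), and let $\gamma$ and $\epsilon$ tend to zero. ∎

### B. Cascade Setting with a Blind Helper

*Theorem 2 (cascade, general distortion):* Assume $Y-X-Z$, with unrestricted key and first link. For every distortion measure,
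$$R_{\rm blind}(D)=\min\ \big[I(X;T|Y)+I(Z;V|X)\big].\tag{6}$$
The minimum is over pmfs $P_{X,Y,Z}P_{V|Z}$ with $V\in\mathcal V$ and $E[d(X,Y,Z,V(X,Y))]\le D$. If there is no such pmf, no rate is achievable. The value is unchanged if $W_1$ is required to be exactly independent of the sources.

*Remark 3:* Both terms of (6) are convex in $P_{V|Z}$ and the constraint is linear, so (6) is a finite convex program. The objective can also be written as
$$I(X,Z;T|Y)+I(Z;V|X,T).$$
The first term is the Wyner–Ziv rate of a terminal that sees both $X$ and $Z$. The second is the price of blindness. It measures what the helper must say about $Z$ to cover values of $X$ that did not occur.

*Proof of Theorem 2:* For achievability, take $Q$ and $U$ constant in Theorem 1. The converse is given in Appendix B. ∎

The Markov assumption can be weakened when the helper knows part of the decoder's side information.

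*Corollary 1:* In place of $Y-X-Z$, assume that some $B$ is both a function of $Y$ and a function of $Z$, and that $Y-(X,B)-Z$. Then $R_{\rm blind}(D)$ is given by (6) with $(X,B)$ in place of $X$.

*Proof:* We have $I(X^n,B^n;W_1|Z^n)=I(X^n;W_1|Z^n)$. So a blind code is also a blind code for an encoder that observes $(X^n,B^n)$, and the converse follows from Theorem 2.

For achievability, use an independent key for every $b^n\in\mathcal B^n$. For each $b^n$, the encoder sends the table that it would generate on input $(x^n,b^n)$. These tables are independent and their laws do not depend on the input, so $W_1$ is independent of the sources. The helper and the decoder use the table and the key indexed by the actual $B^n$. ∎

This covers, for example, every source in which $Y$ is a function of $Z$, or $Z$ is a function of $Y$.

### C. Triangular Setting with Lossless Computation

*Theorem 3 (triangular, any function):* Assume $Y-X-Z$, with unrestricted key and first link, and let $F=f(X,Z)$. The triple $(R_2,R_3,\triangle)$ is achievable for lossless computation of $F$ if and only if
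$$
\begin{aligned}
R_2&\ge I(X;F|Q,Y)+I(Z;V|U,X),\\
R_3&\ge I(X;Q|Y),\\
\triangle&\ge I(X;U,Z)
\end{aligned}\tag{7}
$$
for some pmf $P_{X,Y,Z}P_{Q|X}P_{U|X}P_{V|U,Z}$, where $V$ is a random map from $\mathcal X$ to $\mathcal F$ with $\Pr(V(X)=F)=1$. It suffices to take $|\mathcal Q|\le|\mathcal X|+1$ and $|\mathcal U|\le|\mathcal X|+2$. The region is the same under a vanishing block error probability.

*Remark 4:* The two terms in the bound on $R_2$ are minimized separately. The private link reduces only the first, and leakage reduces only the second. The second term is the rate at which the helper would let the *encoder* compute $F$, after a first message of rate $\triangle-I(X;Z)$ [15]. Delivering $F$ to the decoder instead costs exactly the first term.

*Proof of Theorem 3:* Apply Theorem 1 with maps $V$ that ignore $y$. Then $T$ can be identified with $F$, and $I(X,U;F|Q,Y)=I(X;F|Q,Y)$. For a typical tuple in (4), $V_i(X_i)=F_i$ for every $i$, so the block error probability vanishes. The converse is given in Appendix C. ∎

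Let $H_f(Z|X)$ be the minimum of $I(Z;V|X)$ over random maps $V$ with $V-Z-X$ and $V(X)=F$. This is the conditional graph entropy of [15].

*Corollary 2 (cascade, any function):* Under the assumptions of Theorem 3, the least rate of a blind helper in the cascade network is
$$I(X;F|Y)+H_f(Z|X).$$
Without a secrecy constraint, it is $H(F|Y)$. Suppose also that $P_{X,Z}$ has full support and that the maps $f(\cdot,z)$ are distinct. Then the blind rate is $I(X;F|Y)+H(Z|X)$, and the price of blindness is $H(Z|X,F)$. This price is zero exactly when every $f(x,\cdot)$ is injective.

*Proof:* If $I(X;Q|Y)=0$, then $I(F;Q|Y)=0$, so the first term in (7) is $I(X;F|Y)=H(F|Y)-H(F|X)$.

If $I(X;U|Z)=0$, then $V-Z-X$, and
$$I(Z;V|U,X)=I(Z;U,V|X)\ge I(Z;V|X).$$
Thus constant $U$ is optimal for a blind helper. Without a secrecy constraint, the second term in (7) is at least $H(F|X)$. Equality holds when $U=X$ and $V$ is the constant map with value $F$.

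Finally, full support forces $V=f(\cdot,Z)$ in the definition of $H_f$. If the maps $f(\cdot,z)$ are distinct, this $V$ determines $Z$. ∎

*Example 1:* Let $X$ and $Z$ be independent uniform bits, let $F=XZ$, and take $Y$ constant and $R_3=0$.

- Decoding and re-encoding needs $h(1/4)\approx0.811$ bits, but reveals $X^n$.
- Forwarding a padded copy of $X^n$ together with $Z^n$ needs $2$ bits.
- Sending $Z^n$ and only those padded bits for which $Z_i=1$ needs $1.5$ bits.
- The optimal blind rate is $h(1/4)+1/2\approx1.311$ bits.

For the whole tradeoff, note that $V$ must determine $Z$ unless $U$ rules out $X=1$. Let $s$ be the probability that $U$ does so. Merging the values of $U$ into these two classes cannot increase the leakage. Theorem 3 therefore gives the boundary
$$R_2=h(\tfrac14)+\tfrac12-s,\qquad\triangle=1-(1-s)\,h\!\Big(\frac1{2(1-s)}\Big),\qquad0\le s\le\tfrac12 .$$

## IV. THE RATES OF THE KEY AND THE FIRST LINK

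The scheme of Section III uses a long key and a long message to the helper. One might expect block coding to bring both down to about the size of the inputs. We show that this is impossible in general.

In this section $Y$ and $W_3$ are constant, $P_X$ has full support, and $Z$ is uniform on $\{1,\dots,N\}$ and independent of $X$. Let $f(x,z)=\sigma_x(z)$, where each $\sigma_x$ is a permutation. By Corollary 2, the optimal helper rate is $\log N$, with or without secrecy. Define the group
$$G=\langle\sigma_{x'}^{-1}\sigma_x:\ x,x'\in\mathcal X\rangle .$$

*Definition 3:* The pair $(R_0,R_1)$ is *sufficient* if, for every $\delta>0$, some code of some length $n$ meets the constraints of Definition 2 for $(R_2,D,\triangle)=(\log N,0,0)$ and also satisfies
$$H(K)\le n(R_0+\delta),\qquad H(W_1)\le n(R_1+\delta).$$

*Theorem 4 (cascade, permutations):* In this setting, $(R_0,R_1)$ is sufficient if and only if
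$$R_0\ge\log|G|\quad\text{and}\quad R_1\ge\log|G| .$$

*Remark 5:* Let $X$ be ternary, and let the $\sigma_x$ be the identity, the transposition $(1\,2)$ and the cycle $(1\,2\cdots N)$. Then $G$ is the symmetric group. A source of at most $\log3$ bits per symbol requires $\log N!\ge N\log(N/e)$ bits of key and of ciphertext per symbol. This holds despite block coding, a vanishing fraction of errors, and weak secrecy. If the helper may send $\log3$ more bits per symbol, a one-time pad and forwarding reduce both rates to $\log3$.

*Proof of Theorem 4:* For achievability, fix $x_0$ and code symbol by symbol. Let $K$ be uniform on $G$. The encoder sends $W_1=K\sigma_{x_0}^{-1}\sigma_X$, which is uniform on $G$ and independent of $(X,Z)$. The helper sends $W_2=W_1(Z)$. The decoder outputs $\sigma_{x_0}K^{-1}(W_2)=\sigma_X(Z)$. The converse is given in Appendix D. ∎

## V. CONCLUSION

A public helper can merge its data with a source that it cannot read. Under $Y-X-Z$, and with an unrestricted key and first link, we found the exact output rate of a blind helper in the cascade network for every distortion measure. Under the same assumptions, we found the whole rate-leakage region of the triangular network for lossless computation of every function $f(X,Z)$. For permutation-valued functions of independent inputs with uniform $Z$, the key and the first link needed at the optimal blind cascade rate are governed by the order of a group.

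Three problems remain open: general distortion with additional leakage or a private link, arbitrary decoder side information, and the full tradeoff with finite key and first-link rates.

## APPENDIX A
## AN OUTER BOUND

*Lemma 1:* Assume $Y-X-Z$. For every code there are finite-valued $(Q,U,W)$ with joint pmf
$$P_{X,Y,Z}\,P_{Q,U|X}\,P_{W|U,Z}\tag{8}$$
and a function $g$, such that the distortion of the code is $E[d(X,Y,Z,g(Q,W,Y))]$ and
$$
\begin{aligned}
\tfrac1n\log|\mathcal W_2|&\ge I(X;W|Q,Y)+I(Z;W|U,X),\\
\tfrac1n\log|\mathcal W_3|&\ge I(X;Q|Y),\\
\tfrac1nI(X^n;W_1,Z^n)&\ge I(X;U,Z).
\end{aligned}
$$

*Proof:* Define
$$U_i=(W_1,X^{i-1},Z_{i+1}^n),\qquad Q_i=(K,W_3,X^{i-1},Y^{n\setminus i}).$$
Given $X_i$, the pair $(Y_i,Z_i)$ is independent of $(Q_i,U_i)$. Given $(X^n,Y^n,K,W_1,W_3,Z_i^n)$, the sequence $Z^{i-1}$ has law $\prod_{j<i}P(z_j|x_j)$, because $Y-X-Z$. Under this conditioning, the law of $W_2$ therefore depends only on $(U_i,Z_i)$. So $(X_i,Y_i,Z_i,Q_i,U_i,W_2)$ factors as in (8).

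For the helper's rate,
$$
\begin{aligned}
\log|\mathcal W_2|&\ge I(X^n,W_1,Z^n;W_2|K,W_3)\\
&\ge I(X^n;W_2|K,W_3)+I(Z^n;W_2|X^n,W_1,K,W_3)\\
&\overset{(a)}{\ge}I(X^n;W_2|K,W_3,Y^n)+I(Z^n;W_2|X^n,W_1)\\
&=\sum_{i=1}^n\Big[I(X_i;W_2|Q_i,Y_i)+H(Z_i|X_i)-H(Z_i|X^n,W_1,W_2,Z_{i+1}^n)\Big]\\
&\overset{(b)}{\ge}\sum_{i=1}^n\big[I(X_i;W_2|Q_i,Y_i)+I(Z_i;W_2|U_i,X_i)\big].
\end{aligned}
$$
Step $(a)$ uses the chains $Y^n-X^n-(K,W_2,W_3)$ and $(K,W_3)-(X^n,W_1)-(Z^n,W_2)$. Step $(b)$ drops $X_{i+1}^n$ from the conditioning and uses $U_i-X_i-Z_i$.

Since the key is independent of the i.i.d. sources,
$$\log|\mathcal W_3|\ge I(X^n;K,W_3|Y^n)=\sum_{i=1}^nI(X_i;Q_i|Y_i).$$
Also,
$$I(X^n;W_1,Z^n)=\sum_{i=1}^nI(X_i;W_1,Z^n,X^{i-1})\ge\sum_{i=1}^nI(X_i;U_i,Z_i).$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $(X,Y,Z)=(X_J,Y_J,Z_J)$, $Q=(J,Q_J)$, $U=(J,U_J)$ and $W=W_2$. Then (8) and the three inequalities hold, and $\hat X_J$ is a function of $(Q,W,Y)$. ∎

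## APPENDIX B
## PROOF OF CONVERSE FOR THEOREM 2

Suppose that $(R_2,0,D,I(X;Z))$ is achievable. Apply Lemma 1 to a code with slack $\delta$. Then
$$I(X;Q|Y)\le\delta,\qquad I(X;U|Z)\le\delta .$$

We construct $V$ from $(U,W)$ and fresh randomness. Given $(U,W)=(u,w)$, draw $Q_x\sim P_{Q|X=x,U=u}$ independently for each $x\in\mathcal X$. Use any pmf when $P_{X,U}(x,u)=0$. Define
$$V(x,y)=g(Q_x,w,y).$$
By (8), the law of $Q$ given $(X,Y,Z,U,W)$ is $P_{Q|X,U}$. Hence $(X,Y,Z,U,W,Q_X)$ has the same law as $(X,Y,Z,U,W,Q)$. In particular, $V(X,Y)$ has distortion at most $D+\delta$.

The variable $T=V(X,\cdot)$ is a function of $(Q_X,W)$, and $V-(U,W)-(X,Y,Z)$ is a Markov chain. Therefore
$$
\begin{aligned}
I(X;T|Y)&\le I(X;Q,W|Y)\le I(X;W|Q,Y)+\delta,\\
I(Z;V|X)&\le I(Z;U,W|X)=I(Z;W|U,X),\\
I(X,Y;V|Z)&\le I(X,Y;U,W|Z)=I(X;U|Z)\le\delta .
\end{aligned}
$$
By Lemma 1, the first two lines give $I(X;T|Y)+I(Z;V|X)\le R_2+2\delta$.

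The alphabet $\mathcal V$ is fixed and finite. As $\delta\to0$, the pmfs of $(X,Y,Z,V)$ therefore have a convergent subsequence. In the limit, $V-Z-(X,Y)$ holds, the distortion is at most $D$, and the objective in (6) is at most $R_2$. ∎

## APPENDIX C
## PROOF OF CONVERSE FOR THEOREM 3

Apply Lemma 1 to a code with slack $\delta\le1/2$. Put $\hat F=g(Q,W,Y)$, so that $\Pr(\hat F\ne F)\le\delta$. By Fano's inequality,
$$I(X;F|Q,Y)\le I(X;W|Q,Y)+h(\delta)+\delta\log|\mathcal F| .$$

Given $(U,W)=(u,w)$, draw $(Q_x,Y_x)\sim P_{Q|X=x,U=u}\,P_{Y|X=x}$ independently for each $x$, with the same convention as in Appendix B. Set $V(x)=g(Q_x,w,Y_x)$. By (8) and $Y-X-Z$, the tuple $(X,Z,U,W,V(X))$ has the same law as $(X,Z,U,W,\hat F)$. Since $V$ is generated from $(U,W)$, we obtain
$$V-(U,Z)-X,\qquad I(Z;V|U,X)\le I(Z;W|U,X),\qquad\Pr(V(X)\ne F)\le\delta .$$
Thus (7) holds up to terms that vanish with $\delta$.

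Each information term in (7), and the error probability, depends either on $P_{Q|X}$ alone or on $(P_{U|X},P_{V|U,Z})$ alone. We may therefore replace the joint pmf by the product form in the theorem.

We now apply the support lemma [21, App. C] to $Q$ and $U$ separately.

- For $Q$, we preserve $P_X$, $H(X|Q,Y)$ and $H(F|Q,Y)$. This requires at most $|\mathcal X|+1$ letters.
- For $U$, we keep the pair $(P_{X|U=u},P_{V|U=u,Z})$ attached to each letter. We preserve $P_X$, $H(X|U,Z)$, $I(Z;V|U,X)$ and $\Pr(V(X)\ne F)$. This requires at most $|\mathcal X|+2$ letters.

All alphabets are now bounded independently of $\delta$. Let $\delta\to0$ along a subsequence on which the conditional pmfs converge. The limit satisfies (7) and $\Pr(V(X)=F)=1$. ∎

## APPENDIX D
## PROOF OF CONVERSE FOR THEOREM 4

Consider a sequence of codes as in Definition 3, with $\delta\to0$. Fix positive integers $t$ and $m$. In this appendix, $o(n)$ denotes a quantity whose ratio to $n$ tends to zero with $\delta$, for fixed $t$ and $m$. We use Fano's inequality in the following form: if two sequences over a fixed finite alphabet differ in a vanishing expected fraction of positions, then the entropy of one given the other is $o(n)$.

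We will join several executions of the code so that they trace a random walk on $G^n$. We then show that the first ciphertext, together with either the last ciphertext or the last key, nearly determines the endpoint of the walk.

*Step 1: Consequences of optimality.* Write $A=(K,W_1,X^n)$. The sequence $Z^n$ is independent of $A$, and
$$(K,X^n)-W_1-(Z^n,W_2)\tag{9}$$
is a Markov chain. From $(A,W_2)$ one can estimate $Z_i$ by $\sigma_{X_i}^{-1}(\hat X_i)$. So (9) and Fano's inequality give
$$H(Z^n|W_1,W_2)=H(Z^n|A,W_2)=o(n).\tag{10}$$
Thus $I(Z^n;W_2|W_1)=n\log N-o(n)$. On the other hand,
$$n\log N+o(n)\ge H(W_2)=I(W_1;W_2)+I(Z^n;W_2|W_1)+H(W_2|W_1,Z^n).$$
By (9), $I(A;W_2)=I(W_1;W_2)$. Together with the leakage constraint, this gives
$$I(A;W_2)=o(n),\qquad H(W_2|W_1,Z^n)=o(n),\qquad I(X^n;W_1)=o(n).\tag{11}$$

*Step 2: A chain of copies.* Bold letters denote sequences of length $n$. We construct pairs $(A_j,\mathbf Z_j)$ for $j=1,\dots,2t$, with $A_j=(K_j,W_{1,j},\mathbf X_j)$, all sharing one value of $W_2$. Let $(A_1,\mathbf Z_1,W_2)$ have the law of $(A,Z^n,W_2)$. For $j>1$, use fresh randomness to draw $(A_j,\mathbf Z_j)$ from the conditional law of $(A,Z^n)$ given

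- $K=K_{j-1}$ and the common value of $W_2$, if $j$ is even;
- $(W_1,Z^n)=(W_{1,j-1},\mathbf Z_{j-1})$ and the common value of $W_2$, if $j$ is odd.

Every $(A_j,\mathbf Z_j,W_2)$ then has the original law. Put $\Pi=(A_1,\dots,A_{2t})$.

For even $j$, the mutual information between $\mathbf X_j$ and all earlier copies is at most
$$I(X^n;K,W_2)=I(X^n;W_2|K)\le I(A;W_2).$$
For odd $j>1$, it is at most $I(X^n;W_1,Z^n,W_2)=I(X^n;W_1)$. By (11) and the chain rule,
$$H(\mathbf X_1,\dots,\mathbf X_{2t}|W_{1,1})\ge2tnH(X)-o(n).\tag{12}$$

Next consider $I(W_2;A_j|A_1,\dots,A_{j-1})$. For $j=1$ it equals $I(A;W_2)$. For even $j$ it is at most $H(A|K)-H(A|K,W_2)\le I(A;W_2)$. For odd $j>1$ it is zero, because by (9) the law of $A_j$ depends on the past only through $W_{1,j-1}$. Hence $I(W_2;\Pi)=o(n)$. Since $\mathbf Z_1$ is independent of $W_{1,1}$, (10) gives
$$I(\mathbf Z_1;\Pi)=I(\mathbf Z_1;\Pi|W_{1,1})\le I(W_2;\Pi)+H(\mathbf Z_1|W_{1,1},W_2)=o(n).\tag{13}$$

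*Step 3: The walk.* For each coordinate $i$, define
$$\Gamma_i=\big(\sigma_{X_{2t,i}}^{-1}\sigma_{X_{2t-1,i}}\big)\cdots\big(\sigma_{X_{2,i}}^{-1}\sigma_{X_{1,i}}\big)\in G.$$
Let $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ act on sequences coordinatewise.

Copies $2s-1$ and $2s$ share $(K,W_2)$, so they have the same reconstruction. Wherever both are decoded correctly,
$$Z_{2s,i}=\sigma_{X_{2s,i}}^{-1}\sigma_{X_{2s-1,i}}(Z_{2s-1,i}).$$
Also $\mathbf Z_{2s+1}=\mathbf Z_{2s}$. Hence $\mathbf Z_{2t}$ and $\Gamma(\mathbf Z_1)$ differ in an expected fraction of at most $2t\delta$ of the positions.

We treat the two rates together, by defining a pair $(S,\Lambda)$ of functions of $\Pi$.

- To bound $R_1$, take $S=W_{1,2t}$ and $\Lambda_i=\Gamma_i$.
- To bound $R_0$, take $S=K_{2t}$ and $\Lambda_i=\sigma_{X_{2t,i}}\Gamma_i$.

In both cases $H(\Lambda(\mathbf Z_1)|S,W_2)=o(n)$. In the first case this follows from (10) for copy $2t$ and Fano's inequality. In the second, the reconstruction computed from $(K_{2t},W_2)$ differs from $\Lambda(\mathbf Z_1)$ in an expected fraction of at most $(2t+1)\delta$ of the positions. Since $H(W_2|W_{1,1},\mathbf Z_1)=o(n)$ by (11),
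$$H(\Lambda(\mathbf Z_1)\,|\,W_{1,1},S,\mathbf Z_1)=o(n).\tag{14}$$

*Step 4: The two ends nearly determine $\Lambda$.* Given $\Pi$, draw $\mathbf Z^{(1)},\dots,\mathbf Z^{(m)}$ independently from the conditional law of $\mathbf Z_1$. Call this collection $\Xi$. By (13),
$$H(\Xi|\Pi)\ge mn\log N-o(n).$$
It follows that $I(\Xi;\Pi)=o(n)$. Moreover, for an independent uniform coordinate $J$, the tuple $(Z_J^{(1)},\dots,Z_J^{(m)})$ has entropy at least $m\log N-o(1)$. Its law therefore tends to the uniform law. So it misses some element of $\{1,\dots,N\}$ with probability at most $N(1-1/N)^m+o(1)$.

Let $\Lambda(\Xi)$ denote the $m$ image sequences. At any coordinate where no element is missed, $(\Xi,\Lambda(\Xi))$ determines $\Lambda_i$. Applying (14) to each of the $m$ samples, we obtain
$$
\begin{aligned}
H(\Lambda|W_{1,1},S)&\le I(\Pi;\Xi)+H(\Lambda(\Xi)|W_{1,1},S,\Xi)+H(\Lambda|\Xi,\Lambda(\Xi))\\
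&\le nN(1-1/N)^m\log N!+o(n).
\end{aligned}\tag{15}
$$

*Step 5: The entropy of $\Lambda$.* Write $\xi=(X_{1,J},\dots,X_{2t,J})$. Each component has law $P_X$, and (12) gives $H(\xi)\ge2tH(X)-o(1)$. Hence the law of $\xi$ tends to $P_X^{\otimes2t}$.

Let $\Lambda^\circ$ be the product that defines $\Lambda_i$, formed from $2t$ i.i.d. letters with law $P_X$. By continuity, $H(\xi|\Lambda_J)\to2tH(X)-H(\Lambda^\circ)$. Using (12) again,
$$
\begin{aligned}
H(\Lambda|W_{1,1})&\ge H(\mathbf X_1,\dots,\mathbf X_{2t}|W_{1,1})-nH(\xi|\Lambda_J)\\
&\ge nH(\Lambda^\circ)-o(n).
\end{aligned}\tag{16}
$$

Now $H(S)\ge I(\Lambda;S|W_{1,1})$, and $S$ has the law of $W_1$ or of $K$. Combine (15) and (16), let $\delta\to0$, and then let $m\to\infty$. The rate in question is at least $H(\Lambda^\circ)$.

Let $\mu$ be the law of $\sigma_{X'}^{-1}\sigma_X$ for independent $X,X'\sim P_X$. In the first case, $\Lambda^\circ$ has the convolution law $\mu^{*t}$. In the second case, conditioning on its leftmost factor $\sigma_{X_{2t-1}}$ gives $H(\Lambda^\circ)\ge H(\mu^{*(t-1)})$.

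The support of $\mu$ contains the identity and generates $G$. The random walk with step law $\mu$ is thus irreducible and aperiodic on $G$, and $\mu^{*t}$ tends to the uniform law. Letting $t\to\infty$ gives $R_0\ge\log|G|$ and $R_1\ge\log|G|$. ∎

## REFERENCES

[1] K. Kittichokechai, Y.-K. Chia, T. J. Oechtering, M. Skoglund, and T. Weissman, "Secure source coding with a public helper," arXiv:1307.1397.

[2] P. Cuff, H.-I. Su, and A. El Gamal, "Cascade multiterminal source coding," in *Proc. IEEE ISIT*, 2009; arXiv:0905.1883.

[3] Y.-K. Chia, H. Permuter, and T. Weissman, "Cascade, triangular and two way source coding with degraded side information at the second user," arXiv:1010.3726.

[4] Y.-K. Chia and K. Kittichokechai, "On secure source coding with side information at the encoder," arXiv:1307.0974.

[5] H. Ghourchian, P. A. Stavrou, T. J. Oechtering, and M. Skoglund, "Secure source coding with side-information at decoder and shared key at encoder and decoder," arXiv:2109.01613.

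[6] M. Johnson, P. Ishwar, V. Prabhakaran, D. Schonberg, and K. Ramchandran, "On compressing encrypted data," *IEEE Trans. Signal Process.*, vol. 52, no. 10, 2004.

[7] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. ACM STOC*, 1994.

[8] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," in *Proc. TCC*, 2013.

[9] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," arXiv:1512.07735.

[10] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[11] L. Yu, C. A. Pérez-Delgado, and J. F. Fitzsimons, "Limitations on information theoretically secure quantum homomorphic encryption," arXiv:1406.2456.

[12] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," arXiv:2001.08727.

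[13] Y. Yakimenka, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Optimal rate-distortion-leakage tradeoff for single-server information retrieval," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 3, 2022.

[14] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, 1985.

[15] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, 2001.

[16] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[17] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[18] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[19] J. Kilian, "Founding cryptography on oblivious transfer," in *Proc. ACM STOC*, 1988.

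[20] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
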